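\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\MH}{\mathrm{MH}}
\newcommand{\odim}[1]{\operatorname{odim}_{\textup{FS}}^{#1}}
\newcommand{\oDim}[1]{\operatorname{oDim}_{\textup{FS}}^{#1}}
\newcommand{\adim}[1]{\operatorname{adim}_{\textup{FS}}^{#1}}
\newcommand{\aDim}[1]{\operatorname{aDim}_{\textup{FS}}^{#1}}

\title{Short Proofs of the Separation and Hierarchy Theorems\\
for Adaptive Multi-Head Finite-State Gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
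A multi-head finite-state gambler bets on a sequence while its trailing heads reread earlier symbols. The movements of these heads may depend on the data (\emph{adaptive}) or follow a fixed schedule (\emph{oblivious}). Cruz, Glashausser, Li, and Lutz (2026) proved that $h$ adaptive heads can outperform $h$ oblivious heads for every $h\geq 2$, and that $h+1$ oblivious heads can outperform $h$ adaptive heads for every $h\geq 1$. We give short proofs of both theorems, using different witness sequences and no Kolmogorov complexity. Both lower bounds come from one lemma, proved by Markov's inequality and a union bound over head positions. The separation we obtain is the largest possible: over every finite alphabet with at least two symbols, some sequence has adaptive two-head finite-state strong predimension $0$ and oblivious multi-head finite-state dimension $1$.
\end{abstract}

\section{Introduction}

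This paper gives elementary proofs that a multi-head finite-state gambler can profit from moving its heads adaptively, and that it can profit from having one more head.

Finite-state dimension, due to Dai, Lathrop, Lutz, and Mayordomo~\cite{DLLM04}, and its strong counterpart, due to Athreya, Hitchcock, Lutz, and Mayordomo~\cite{AHLM07}, record how fast a finite automaton can make money by betting on a sequence. Such an automaton can overlook very simple regularities. Becher, Carton, and Heiber~\cite{BCH18} constructed a normal sequence in which the $2n$th symbol always repeats the $n$th. Prompted by that example, Huang, Li, Lutz, and Lutz~\cite{HLLL} gave the automaton obliviously moving trailing heads and proved that the resulting \emph{$h$-head predimensions} form a strict hierarchy.

Cruz, Glashausser, Li, and Lutz~\cite{CGLL} allowed the movements to depend on the data and proved two main theorems. Their \emph{separation theorem} gives, for each $h\geq2$, a sequence whose adaptive $h$-head predimension and strong predimension are smaller than their oblivious counterparts. Its proof uses marker symbols, a gambler with five modes, and a case analysis of head speeds. Their \emph{hierarchy theorem} gives, for each $h\geq1$, a binary sequence whose oblivious $(h+1)$-head strong predimension is smaller than its adaptive $h$-head predimension. Its proof analyzes the prime-indexed trees of parities from~\cite{HLLL}. Cruz, Glashausser, and Lutz~\cite{CGL} later separated two adaptive heads from any number of oblivious heads, with a gap above $0.3$, by driving a trailing head at an irrational speed with a biased random sequence. All these lower bounds estimate conditional Kolmogorov complexities of substrings and convert the estimates into bounds on capital.

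Our first result is the separation theorem with gap $1$, which is the value of the maximum separation asked for in~\cite{CGLL}. The witness repeats a random word of length $4^k$ between positions $8^k$ and $8^{k+1}$. A two-head gambler finds each period by pausing its trailing head at every second mistake, so the adaptive two-head strong predimension is $0$ (Theorem~\ref{thm:ub}). An oblivious trailing head is rarely close to a positive whole number of periods behind the leading head, so the oblivious predimension is $1$ for any number of heads (Theorem~\ref{thm:lb}).

Our second result is the hierarchy theorem (Theorem~\ref{thm:hier}). The witness is random except for one parity check on each set $\{t,2t,\ldots,(h+1)t\}$ with $t\equiv1\pmod{h+1}$. These sets are disjoint, so there is no recursion to analyze, and $h$ heads cannot visit all $h+1$ members of a set in a short time. A denser choice of sets gives a gap at least as large as the one in~\cite{CGLL} (Proposition~\ref{prop:dense}). Both results hold over every finite alphabet with at least two symbols, and any Martin-L\"of random sequence can supply the randomness. We make no claims about the particular sequences studied in~\cite{CGLL,CGL}.

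The lower bounds rest on a comparison of scales. Near position $n$ we consider a window of about $2\sqrt n$ steps. This is short enough that the symbols in the window can be \emph{exactly} independent of the earlier symbols within reach of the trailing heads, once their starting positions are fixed. It is also long enough that a union bound over the polynomially many starting positions has negligible cost per symbol.

Several ideas come from earlier work. Bounding the capital block by block, given what the trailing heads can reach, is the strategy of~\cite{HLLL}, extended to adaptive heads in~\cite{CGLL}. Those papers are also the source of the idea that a parity of $h$ widely spaced symbols needs exactly $h$ trailing heads. Counting configurations is a classical tool for multi-head automata, as in Yao and Rivest~\cite{YR78}. Our adaptive gambler is a variant of Smith's ``tortoise and hare'' predictor for ultimately periodic words~\cite[Theorem~5]{Smith16}. Repeated random words have been used to separate compression models, for instance by Mayordomo, Moser, and Perifel~\cite{MMP11}.

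Section~\ref{sec:gamblers} recalls the gamblers, Section~\ref{sec:prelim} proves the lemma behind both lower bounds, and Section~\ref{sec:dims} recalls the dimensions. Section~\ref{sec:seq} defines the sequences for the separation, whose two halves are proved in Sections~\ref{sec:ub} and~\ref{sec:lb}. Section~\ref{sec:hier} proves the hierarchy, and Section~\ref{sec:conc} raises two questions.

\section{Multi-Head Finite-State Gamblers}\label{sec:gamblers}

\subsection{Notation}

Fix an alphabet $\Sigma=\{0,\ldots,b-1\}$ with $b\geq2$. Positions in a sequence $S\in\Sigma^\omega$ are numbered from $0$, and intervals of positions consist of integers. We write $S[m..n]$ for $S[m]\cdots S[n]$ and $S[A]$ for the tuple $(S[n])_{n\in A}$. Throughout, $U$ is a random sequence whose symbols are independent and uniform in $\Sigma$.

\subsection{Adaptive Gamblers}

\begin{definition}[\cite{CGLL}]
For $h\geq1$, an \emph{adaptive $h$-head finite-state gambler} (\emph{adaptive $h$-FSG}) $G=(Q,\Sigma,\delta,\beta,q_0,c_0)$ has a finite state set $Q$, a transition function $\delta:Q\times\Sigma^h\to Q\times\{0,1\}^{h-1}$, a rational probability distribution $\beta(q)$ on $\Sigma$ for each $q\in Q$, an initial state $q_0$, and an initial capital $c_0\geq0$.
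\end{definition}

On input $S$, step $n$ begins in state $q_n$, with the leading head at position $n$ and the trailing heads at positions $\pi(n)=(\pi_1(n),\ldots,\pi_{h-1}(n))$, where $\pi(0)=(0,\ldots,0)$. The gambler bets on $S[n]$ according to $\beta(q_n)$ and then makes the transition
\[
\big(q_{n+1},\,\pi(n+1)-\pi(n)\big)=\delta\big(q_n,(S[\pi_1(n)],\ldots,S[\pi_{h-1}(n)],S[n])\big).
\]
In particular, $\pi_i(n)\leq n$, and the bet on $S[n]$ depends only on what was read before step $n$.

\subsection{Oblivious Gamblers}

\begin{definition}[\cite{HLLL,CGLL}]
An adaptive $h$-FSG is \emph{oblivious} if $Q=P\times T$, where the $P$-component is updated from its own value and the symbols read, and the $T$-component alone determines both its own next value and the head movements.
\end{definition}

The $T$-component is a finite clock, so the oblivious movement schedules are exactly the eventually periodic ones. Averaging over a period gives the following.

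\begin{observation}[\cite{HLLL}]\label{obs:speed}
Each trailing head $i$ of an oblivious gambler has a speed $\eta_i\in[0,1]$ with $\pi_i(n)=\eta_in+O(1)$.
\end{observation}

\section{Gales and Randomness}\label{sec:prelim}

\subsection{The Gales of a Gambler}

The \emph{martingale} of $G$, which is its capital under fair payoffs, and the \emph{$s$-gale} of $G$ for $s\geq0$ are
\[
d_G(S[0..n-1])=c_0\prod_{u=0}^{n-1}b\,\beta(q_u)(S[u])
\qquad\text{and}\qquad
d_G^{(s)}(w)=b^{(s-1)|w|}d_G(w).
\]
The $s$-gale \emph{succeeds} on $S$ if $d_G^{(s)}(S[0..n-1])$ is unbounded, and it \emph{succeeds strongly} if this quantity tends to infinity. Note that one step multiplies the capital by at most $b$.

\subsection{Martin-L\"of Randomness}

Almost every sequence is Martin-L\"of random. The only other fact we need about such sequences is Solovay's effective Borel--Cantelli lemma~\cite[Section~6.2]{DH10}: if $E_1,E_2,\ldots\subseteq\Sigma^\omega$ are uniformly effectively open and $\sum_j\Pr[U\in E_j]<\infty$, then each Martin-L\"of random sequence lies in only finitely many $E_j$. (If the integer $c$ bounds the sum, then the sequences in at least $c2^r$ of these sets form level $r$ of a Martin-L\"of test.) For the mere existence of our witnesses, the ordinary Borel--Cantelli lemma is enough, since there are countably many gamblers up to the choice of $c_0$.

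\subsection{Using Independence to Bound Martingales}

Call $F:\Sigma^\omega\to\Sigma^\omega$ \emph{online} if an algorithm computes $F(S)[n]$ from $S[0..n]$. Partition $\N$ into the \emph{windows} $I_j=[j^2,j^2+2j]$ for $j\in\N$. A \emph{placement} for $I_j$ is a tuple $p\in[0,j^2]^{h-1}$ of starting positions for the trailing heads. Its \emph{view}
\[
V_j(p)=[0,j^2)\cap\bigcup_{i=1}^{h-1}[p_i,p_i+2j]
\]
contains every earlier position that these heads can read while the leading head is in $I_j$.

\begin{definition}
Given $F$, a placement $p$ for $I_j$ is \emph{blind} if $F(U)[I_j]$ is uniformly distributed and independent of $F(U)[V_j(p)]$. In a run of a gambler, the window $I_j$ is \emph{exposed} if the placement $\pi(j^2)$ is not blind.
\end{definition}

\begin{lemma}\label{lem:window}
Let $F$ be online, let $R$ be Martin-L\"of random, and let $G$ be an adaptive $h$-FSG. If only $o(m)$ of the first $m$ windows are exposed in the run of $G$ on $F(R)$, then no $s$-gale of $G$ with $s<1$ succeeds on $F(R)$.
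\end{lemma}

\begin{proof}
Fix $j\geq1$, a state $q$, and a blind placement $p$ for $I_j$. Start $G$ on $F(U)$ at step $j^2$, in state $q$ and with its trailing heads at $p$, whether or not its true run reaches this configuration. Let $g_{j,q,p}$ be the factor by which its capital is multiplied over $I_j$. Conditioned on $F(U)[V_j(p)]$, the symbols in the window are independent and uniform, and each bet is determined by the preceding symbols in the window. Any bet on a uniform symbol multiplies the capital by $1$ on average, so $\mathbb{E}[g_{j,q,p}]=1$.

Let $E_j$ be the set of values of $U$ for which $g_{j,q,p}>j^{2h}$ for some $q$ and some blind $p$. By Markov's inequality and a union bound,
\[
\Pr[U\in E_j]\leq |Q|\,(j^2+1)^{h-1}j^{-2h}=O(j^{-2}).
\]
Everything here depends only on $U[0..j^2+2j]$. A finite search with rational arithmetic therefore finds the blind placements and lists the prefixes that define $E_j$. Hence $R$ lies in only finitely many $E_j$.

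Now consider the true run on $F(R)$, and let $m^2\leq n<(m+1)^2$. All but $o(m)$ of the first $m$ windows are unexposed and have $R\notin E_j$, and each of these multiplies the capital by at most $m^{2h}$. Only $o(m^2)$ of the first $n$ steps lie outside those windows. Thus
\[
d_G(F(R)[0..n-1])\leq c_0\,m^{2hm}\,b^{o(m^2)}\leq b^{o(n)},
\]
and the $s$-gale tends to $0$ for every $s<1$.
\end{proof}

\section{Multi-Head Finite-State Dimensions}\label{sec:dims}

\begin{definition}[\cite{HLLL,CGLL}]
The \emph{adaptive $h$-head finite-state predimension} and \emph{strong predimension} of $S$ are
\begin{align*}
\adim{(h)}(S)&=\inf\{s\geq0\mid d_G^{(s)}\text{ succeeds on $S$ for some adaptive $h$-FSG }G\},\\
\aDim{(h)}(S)&=\inf\{s\geq0\mid d_G^{(s)}\text{ succeeds strongly on $S$ for some adaptive $h$-FSG }G\}.
\end{align*}
Allowing only oblivious gamblers gives $\odim{(h)}(S)$ and $\oDim{(h)}(S)$. The \emph{oblivious multi-head finite-state dimension} is $\odim{\MH}(S)=\inf_h\odim{(h)}(S)$.
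\end{definition}

Uniform betting shows that all these quantities lie in $[0,1]$. None of them increases when we add a head, permit adaptivity, or replace strong success by success.

\section{A Family of Piecewise Periodic Sequences}\label{sec:seq}

For $k\in\N$, call $B_k=[8^k,8^{k+1})$ the $k$th \emph{stage}. Define the online map $\Phi$ by $\Phi(S)[0]=S[0]$ and
\[
\Phi(S)[n]=S\big[8^k+(n\bmod4^k)\big]\qquad\text{for }n\in B_k.
\]
Thus stage $k$ consists of repetitions of one word of length $4^k$. Two positive positions of $\Phi(S)$ are copied from the same position of $S$ exactly when they lie in a common stage $B_k$ and differ by a multiple of $4^k$. Near position $n$ the period has order $n^{2/3}$, which is much longer than a window and much shorter than a stage.

\section{Upper Bound for Two Adaptive Heads}\label{sec:ub}

One adaptive trailing head can find the period of each stage by trial and error.

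\begin{theorem}\label{thm:ub}
For every $S\in\Sigma^\omega$, we have $\aDim{(2)}(\Phi(S))=0$.
\end{theorem}

Let $X=\Phi(S)$ and $s>0$, and choose a rational $\varepsilon\in(0,1)$ with $b^s(1-\varepsilon)>1$. The gambler $G$ has states $(a,e)\in\Sigma\times\{0,1\}$, where $a$ is its \emph{guess} for the next symbol and $e$ is the parity of the number of wrong guesses so far. It starts in state $(0,0)$ with capital $1$. It bets $1-\varepsilon$ on its guess and $\varepsilon/(b-1)$ on each other symbol. When the trailing head reads $x$ and the leading head reads $y$, its transition is
\[
\delta\big((a,e),(x,y)\big)=
\begin{cases}
((x,e),1)&\text{if }y=a,\\
((x,1),1)&\text{if }y\neq a\text{ and }e=0,\\
((a,0),0)&\text{if }y\neq a\text{ and }e=1.
\end{cases}
\]
In words, $G$ guesses the symbol that its trailing head last moved past, and that head \emph{pauses} at every second wrong guess. In particular, it never pauses twice in a row. Define the \emph{lag} $D(n)=n-\pi_1(n)+1$, which is one more than the number of pauses before step $n$. For $n\geq1$, the guess for $X[n]$ is $X[n-D(n)]$.

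\begin{lemma}\label{lem:lag}
For all $k\in\N$, we have $D(8^k)\leq4^k$.
\end{lemma}

\begin{proof}
Step $0$ is not a pause, so $D(1)=1$. During stage $k$, the nondecreasing quantity $n-D(n)=\pi_1(n)-1$ takes at most $D(8^k)$ values below $8^k$, and there is at most one pause at each value. Once it reaches $8^k$, both $n$ and $n-D(n)$ lie in $B_k$, so the guess is correct whenever $4^k$ divides $D(n)$. For the rest of the stage, the lag therefore cannot pass a multiple of $4^k$, and there are fewer than $4^k$ further pauses. Hence $D(8^{k+1})\leq2D(8^k)+4^k$, and the lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For $n\in B_k$, the number of wrong guesses before step $n$ is at most $2D(n)\leq2\cdot4^{k+1}\leq8n^{2/3}$. Therefore
\[
d_G^{(s)}(X[0..n-1])\geq\big(b^s(1-\varepsilon)\big)^n\left(\frac{\varepsilon}{b-1}\right)^{8n^{2/3}}\longrightarrow\infty.
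\]
Since $s>0$ was arbitrary, $\aDim{(2)}(X)=0$.
\end{proof}

\section{Lower Bound for Any Number of Oblivious Heads}\label{sec:lb}

An oblivious trailing head either stays within a bounded distance of the leading head or falls behind at a constant rate. In neither case can it stay aligned with an earlier copy of the current window.

\begin{theorem}\label{thm:lb}
For every Martin-L\"of random $R\in\Sigma^\omega$, we have $\odim{\MH}(\Phi(R))=1$.
\end{theorem}

\begin{proof}
Let $G$ be an oblivious $h$-FSG, for any $h\geq1$. Implicit constants may depend on $G$. We claim that, with $F=\Phi$, only $O(2^k)$ exposed windows meet $B_k$. The first $m$ windows meet only stages with $8^k<m^2$, so the claim implies that $O(m^{2/3})$ of them are exposed. Lemma~\ref{lem:window} then proves the theorem.

To prove the claim, we may assume that $k$ is large. At most two windows meet $B_k$ without being contained in it, so consider a window $I_j\subseteq B_k$. Then $j<8^{(k+1)/2}=o(4^k)$, so the symbols of $\Phi(U)[I_j]$ are copied from distinct positions of $U$. The placement $\pi(j^2)$ is therefore blind unless one of those positions is also copied into its view. In that case there are a position $u\in I_j$, a trailing head $i$, and a position $v<j^2$ in $[\pi_i(j^2),\pi_i(j^2)+2j]$ such that
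\[
u-v=r4^k\quad\text{for some integer }1\leq r<8\cdot2^k.
\]
We have $u=j^2+O(j)$, and $v=\eta_ij^2+O(j)$ by Observation~\ref{obs:speed}. Hence
\[
(1-\eta_i)j^2=r4^k+O(j).
\]
Since $j=o(4^k)$, this rules out $\eta_i=1$. Putting $x=\sqrt{r4^k/(1-\eta_i)}$, we obtain
\[
|j-x|=\frac{|j^2-x^2|}{j+x}=O(1).
\]
So each of the $O(2^k)$ pairs $(i,r)$ accounts for $O(1)$ exposed windows, as claimed.
\end{proof}

Theorems~\ref{thm:ub} and~\ref{thm:lb} give the following, which implies the separations of~\cite{CGLL} and~\cite{CGL}.

\begin{corollary}\label{cor:sep}
If $R\in\Sigma^\omega$ is Martin-L\"of random and $X=\Phi(R)$, then for all $h\geq2$ and $h'\geq1$,
\[
\adim{(h)}(X)=\aDim{(h)}(X)=0
\qquad\text{and}\qquad
\odim{(h')}(X)=\oDim{(h')}(X)=1.
\]
\end{corollary}

\section{A Hierarchy from Disjoint Parity Checks}\label{sec:hier}

We now apply Lemma~\ref{lem:window} to adaptive gamblers. The binary case of the next theorem gives Theorem~8.1 of~\cite{CGLL}.

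\begin{theorem}\label{thm:hier}
For each $h\geq1$ there is an online map $\Psi$ such that, for every Martin-L\"of random $R\in\Sigma^\omega$, the sequence $Y=\Psi(R)$ satisfies
\[
\oDim{(h+1)}(Y)<1=\adim{(h)}(Y).
\]
In particular, $\adim{(h+1)}(Y)<\adim{(h)}(Y)$ and $\aDim{(h+1)}(Y)<\aDim{(h)}(Y)$.
\end{theorem}

Fix $h$ and put $\ell=h+1$. A \emph{spread family} is a decidable family of pairwise disjoint $\ell$-element subsets of $\N$, called \emph{checks}, such that for some constant $c>0$, distinct elements of each check $C$ are at least $c\max C$ apart. Such a family defines an online map $\Psi$: for each check $C$, replace $S[\max C]$ by the sum modulo $b$ of the other $h$ symbols of $S[C]$, and leave all remaining symbols unchanged.

\begin{lemma}\label{lem:spread}
If $\Psi$ is defined by a spread family and $R$ is Martin-L\"of random, then $\adim{(h)}(\Psi(R))=1$.
\end{lemma}

\begin{proof}
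Let $Z=\Psi(U)$. On each check, $Z$ takes $b^h$ equally likely values, and any $h$ of its symbols determine the remaining one. So any $h$ symbols of a check are independent and uniform. Moreover, the different checks and the positions outside all checks depend on disjoint parts of $U$.

Let $j>2/c$, and let $p$ be any placement for $I_j$. The set $A=I_j\cup V_j(p)$ is covered by $h$ intervals of diameter $2j$. The elements of a check that meets $I_j$ are at least $cj^2>2j$ apart, so at most $h$ of them lie in $A$. Hence, for each $n\in I_j$, the symbol $Z[n]$ is uniform and independent of $Z[A\setminus\{n\}]$. Revealing first the view and then the symbols of the window one at a time shows that $p$ is blind. Thus every adaptive $h$-FSG has only finitely many exposed windows, and Lemma~\ref{lem:window} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Take the checks
\[
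\{t,2t,\ldots,\ell t\}\qquad\text{for }t=1,\ \ell+1,\ 2\ell+1,\ \ldots.
\]
They are disjoint, because the position $it\equiv i\pmod\ell$ determines $i\in[1,\ell]$ and hence $t$. They form a spread family with $c=1/\ell$, so $\adim{(h)}(Y)=1$.

For the upper bound, keep trailing head $i$ at position $\lceil in/\ell\rceil$ for $1\leq i\leq h$. This schedule is periodic. In step $\ell t-1$ the trailing heads read $Y[t],\ldots,Y[ht]$, and the gambler stores their sum modulo $b$. It bets everything on the stored sum at the positions $n\equiv\ell\pmod{\ell^2}$, which are the maxima of the checks, and it bets uniformly elsewhere. With $c_0=1$, its capital after $n$ steps is $b^{n/\ell^2+O(1)}$. Hence $\oDim{(h+1)}(Y)\leq1-1/\ell^2$.
\end{proof}

Both main theorems are now proved. The argument in~\cite{CGLL} yields the numerical gap $1/p_{h+1}$, where $p_{h+1}\geq h+2$ is the $(h+1)$st prime. For completeness, we show that packing the checks more tightly gives at least as much.

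\begin{proposition}\label{prop:dense}
In Theorem~\ref{thm:hier}, the map $\Psi$ can be chosen so that $\oDim{(h+1)}(Y)\leq1-\frac1{h+2}$.
\end{proposition}

\begin{proof}
Let $N=h\ell$, and for $m\geq1$ take the check $\{a_0(m),\ldots,a_h(m)\}$, where
\[
a_i(m)=\ell\left\lfloor\frac{(N+i)m}{N}\right\rfloor+i.
\]
These sets are disjoint, because $a_i(m)\equiv i\pmod\ell$ and each $a_i$ is strictly increasing. Also $a_{i+1}(m)-a_i(m)>m/N$ and $a_h(m)=(h+2)m+O(1)$. So the family is spread, and Lemma~\ref{lem:spread} applies.

For $0\leq i<h$, let $\theta_i=(N+i)/(N+h)<1$. Then $|a_i(m)-\theta_ia_h(m)|<2\ell$. Keep one trailing head at position $\min\{n,\lceil\theta_in\rceil+2\ell\}$, which is an eventually periodic schedule, and store the last $4\ell$ symbols that it has moved past. For large $m$, at the start of step $n=a_h(m)$ this head is between $1$ and $4\ell$ positions beyond $a_i(m)$, so $Y[a_i(m)]$ is stored. Replacing $m$ by $m+N$ adds $\ell(N+h)$ to $n$, and it adds $\ell(N+i)$ to both $a_i(m)$ and the head's position. A counter modulo $\ell(N+h)$ therefore tells the gambler when $n$ is the maximum of a check and which stored symbols to add. The gambler bets everything on this sum at all sufficiently large maxima and bets uniformly elsewhere. Its capital after $n$ steps is $b^{n/(h+2)+O(1)}$.
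\end{proof}

\section{Conclusion}\label{sec:conc}

Lemma~\ref{lem:window} reduces both lower bounds to checking which positions the heads can reach within one window. Two questions are left open by our arguments. First, how large can the gap in the hierarchy be? The maxima of disjoint checks have density at most $1/(h+1)$, so predicting those symbols alone cannot give a larger gap. Second, can the maximal separation of Corollary~\ref{cor:sep} be witnessed by a sequence whose $n$th symbol is computable in time polynomial in $\log n$?

\end{document}
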